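\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\def\rP{\mathbb{P}}
\def\rE{\mathbb{E}}
\def\P{{\mathcal P}}
\def\bnu{{\boldsymbol \nu}}
\def\sX{{\mathsf X}}
\def\sA{{\mathsf A}}
\def\sE{{\mathsf E}}
\def\sM{{\mathsf M}}
\def\sS{{\mathsf S}}
\def\sG{{\mathsf G}}
\def\sU{{\mathsf U}}
\def\sT{{\mathsf T}}
\def\eps{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ex}{\overline{e}}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}
\title{Propagation of Large Deviations in Discrete-time Mean-field Games: Necessary and Sufficient Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

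\begin{abstract}
We study the agents of a discrete-time mean-field game on Polish spaces when all of them use one Markov policy, such as an infinite-population equilibrium policy. For arbitrary Borel kernels and policies, we show that the dynamics carries every large deviations principle (LDP) for labelled initial data, at every starting time, to an LDP for paths with the relative entropy rate if and only if each step obeys a law of large numbers for labelled agents. This holds in the weak topology, in the setwise topology, and in a finer topology generated by bounded measurable functions of several agents. In the weak topology we obtain an explicit criterion. The flow of empirical measures satisfies this LDP for all starting times and all convergent deterministic initial data if and only if the distribution of the agents' transition laws depends continuously on the population. For i.i.d.\ initial states, we deduce the LDP in the finest of the three topologies for every Borel policy, provided that the mean field enters through randomly sampled partners and, setwise continuously, through bounded measurable statistics. These results contain Saldi's LDP, which requires pathwise continuous dynamics and policy.
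\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec0}

This paper determines when the state-action dynamics of a discrete-time mean-field game propagates a large deviations principle (LDP) from the initial time to all later times. All $N$ agents apply the same Markov policy, typically an equilibrium policy of the infinite-population game.

Saldi \cite{Sal21} proved an LDP for this system in the weak topology, for i.i.d.\ initial states. He assumes that, for each value of the noise, the next state is a continuous function of the state, the action and the mean field, and that the action is a continuous function of the state. Fischer \cite{Fis14} had obtained a related result for uncontrolled systems, and other discrete-time particle systems are treated in \cite{MoGu98,MoZa03,DaMo05}. For continuous time we refer to \cite{DaGa87,BuDuFi12,Lac18,HHMT,Cha24}. The papers \cite{LaRa19,DeLaRa20} concern a different object, namely exact Nash equilibria of finite-agent games.

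Both parts of the continuity assumption in \cite{Sal21} exclude natural models. Existence theorems such as the one in \cite{SaBaRa18} provide only a measurable equilibrium policy. Moreover, a continuous map from the connected space of probability measures into a finite state space is constant, so the assumption rules out any dependence of finite-state dynamics on the mean field.

We prove three results.
\begin{itemize}
\item[(1)] Let the agents carry passive labels. Then the dynamics propagates LDPs, with the relative entropy rate, if and only if each step satisfies a law of large numbers (Theorem~\ref{thm1}). No continuity, absolute continuity or speed of convergence is required of the dynamics. The equivalence holds in three topologies, and in the two finer ones the condition does not involve the policy.
\item[(2)] In the weak topology, the LDP of \cite{Sal21} holds for all starting times and all convergent deterministic initial data if and only if an explicit map is continuous at each time (Theorem~\ref{thm2}).
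\item[(3)] For i.i.d.\ initial states and for the kernels of Assumption~\ref{as2}, which need only be measurable in the state and the action, the LDP holds for every Borel policy, in a topology finer than the setwise one (Theorem~\ref{thm3}). This class includes random matching with an arbitrary measurable outcome.
\end{itemize}
The necessity statements concern all initial data at once. For a single initial distribution we claim only sufficiency. Section~\ref{sec2} compares these results with earlier ones and records the ideas that we borrow.

\medskip
\noindent\textbf{Notation.}
For a Polish space $\sS$, we write $C_b(\sS)$ and $B(\sS)$ for the bounded continuous and the bounded Borel functions, with supremum norm $\|\cdot\|$. The space $\P(\sS)$ of probability measures always carries the Borel $\sigma$-algebra of the weak topology, and $\rho$ denotes a metric for that topology. Marginals are indicated by subscripts, and $R(\cdot|\cdot)$ is the relative entropy. For $h\in B(\sS^k)$ and $\lambda\in\P(\sS)$, put
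$$
\ip{h}{\lambda}=\int h\,d\lambda^{\otimes k},
$$
and call $k$ the order of $h$. We use three topologies $\sT\in\{w,\tau,s\}$ on $\P(\sS)$. Each is generated by the maps $\ip{h}{\cdot}$, where $h$ runs over the \emph{$\sT$-tests}:
$$
w:\ h\in C_b(\sS),\qquad \tau:\ h\in B(\sS),\qquad s:\ h\in\textstyle\bigcup_{k\ge1}B(\sS^k).
$$
Thus $w$ is the weak topology, $\tau$ is the setwise topology, and $s$ is the finest of the three. On a space of infinite paths, tests may depend on finitely many times only. For $w$ this still gives the weak topology. Spaces of flows $\P(\sS)^\infty$ carry the product topology. The index $N$ may run over any infinite set of positive integers.

\section{Game Model}\label{sec1}

There are $N$ agents, with a Polish state space $\sX$ and a Polish action space $\sA$. Put $\sE=\sX\times\sA$. Let $z_i^N(t)=(x_i^N(t),a_i^N(t))$ be the state-action pair of Agent~$i$, and let
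$$
b^N(t)=\frac1N\sum_{i=1}^N\delta_{z_i^N(t)},\qquad b^N=(b^N(t))_{t\ge0}.
$$
When the empirical measure of the states is $\mu$, an agent at $(x,a)$ draws its next state from $p_t^\mu(\cdot|x,a)$, independently of the others. The kernel $p_t$ is Borel in $(x,a,\mu)$. A policy $\pi=(\pi_t)_{t\ge0}$ is a sequence of Borel stochastic kernels on $\sA$ given $\sX$. It is a mean-field equilibrium policy if it minimizes the cost of a single agent against the deterministic flow of state distributions that it generates. Optimality plays no role in the proofs, so we fix an arbitrary policy and let every agent use it.

Define
$$
\kappa_t^\nu(dx',da'|x,a)=p_t^{\nu_\sX}(dx'|x,a)\,\pi_{t+1}(da'|x').
$$
Given the past, the next configuration has the law
\begin{equation}\label{dyn}
\big(z_i^N(t+1)\big)_{i\le N}\sim\bigotimes_{i=1}^N\kappa_t^{b^N(t)}\big(\cdot\,\big|\,z_i^N(t)\big).
\end{equation}
Taking $\sA$ to be a single point, we see that every Borel system of the form (\ref{dyn}) is included.

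We allow Agent~$i$ to carry a \emph{label} $\ell_i^N$ in a Polish space $\sM$. Labels belong to the past in (\ref{dyn}), never change, and do not affect the motion. \emph{Initial data} are random vectors $(\ell_i^N,z_i^N(0))_{i\le N}$ with an arbitrary joint law. The \emph{standard} initial data have no labels and are i.i.d.\ with law $\nu(0)=\mu(0)\otimes\pi_0$, where $\mu(0)\in\P(\sX)$. To \emph{start at time $t_0$} means to replace $(\kappa_t)_{t\ge0}$ by $(\kappa_{t_0+t})_{t\ge0}$. The empirical measure of the paths is
$$
d^N=\frac1N\sum_{i=1}^N\delta_{(\ell_i^N,z_i^N(0),z_i^N(1),\ldots)}\in\P(\sM\times\sE^\infty).
$$
For $\Lambda\in\P(\sM\times\sE^\infty)$, let $\Lambda_t$ be the law of $z(t)$ and let $\Lambda_{[t]}$ be the law of $(\ell,z(0),\ldots,z(t))$.

\subsection{Main Results}

\begin{definition}
A sequence $\{Z^N\}$ satisfies the \emph{$\sT$-LDP} with rate function $I\ge0$ if the sets $\{I\le c\}$, $c<\infty$, are $\sT$-compact and, for every Borel set $B$,
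$$
-\inf_{B^\circ}I\le\liminf_N\frac1N\log\rP\{Z^N\in B\}\le\limsup_N\frac1N\log\rP\{Z^N\in B\}\le-\inf_{\bar B}I,
$$
where the interior and the closure are taken in $\sT$.
\end{definition}

Suppose that the initial empirical measures $d^N_{[0]}$ satisfy an LDP with rate function $I$. The rate functions that we consider for $d^N$ and $b^N$ are
\begin{align}
L(\Lambda)&=I(\Lambda_{[0]})+R\big(\Lambda\,\big|\,\Lambda_{[0]}\otimes\kappa_0^{\Lambda_0}\otimes\kappa_1^{\Lambda_1}\otimes\cdots\big),\label{L}\\
J(\bnu)&=\inf\{L(\Lambda):\Lambda_t=\nu_t\text{ for all }t\ge0\}.\label{J}
\end{align}
For the standard initial data, $I=R(\cdot|\nu(0))$. The chain rule for relative entropy then gives $L(\Lambda)=R(\Lambda|\nu(0)\otimes\kappa_0^{\Lambda_0}\otimes\kappa_1^{\Lambda_1}\otimes\cdots)$, so $J$ is the rate function of \cite{Sal21}.

To formulate the law of large numbers, we isolate one step. Let $\sE,\sE'$ be any Polish spaces and let $\kappa^\nu(dz'|z)$ be a Borel stochastic kernel on $\sE'$ given $(\nu,z)\in\P(\sE)\times\sE$. Put $\sS=\sM\times\sE$, with points $y=(\ell,z)$. Let $Y_i=(\ell_i,z_i)$, $i\le N$, be random points of $\sS$ with empirical measure $\xi^N$. Given $Y=(Y_i)_{i\le N}$, draw $z_i'\sim\kappa^{\xi^N_\sE}(\cdot|z_i)$ independently. Set
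\begin{equation}\label{onestep}
\eta^N=\frac1N\sum_{i=1}^N\delta_{(Y_i,z_i')},\qquad
\Phi(\lambda)(dy,dz')=\lambda(dy)\,\kappa^{\lambda_\sE}(dz'|z).
\end{equation}
We say that $\xi^N\to\lambda$ \emph{sharply} in $\sT$ if, for each $\sT$-test $h$ and each $\eps>0$,
$$
\frac1N\log\rP\big\{|\ip{h}{\xi^N}-\ip{h}{\lambda}|>\eps\big\}\to-\infty .
$$
Equivalently, $\xi^N$ satisfies the $\sT$-LDP with the rate function that is $0$ at $\lambda$ and $\infty$ elsewhere.

\begin{definition}\label{stable}
The kernel $\kappa$ is \emph{$\sT$-stable at $\nu$} if the following holds for every label space $\sM$ and every $\lambda\in\P(\sM\times\sE)$ with $\lambda_\sE=\nu$. Whenever $\xi^N\to\lambda$ sharply in $\sT$, we have $\ip{h}{\eta^N}\to\ip{h}{\Phi(\lambda)}$ in probability for every $\sT$-test $h$. The kernel is \emph{$\sT$-stable} if it is $\sT$-stable at every $\nu$.
\end{definition}

Thus stability assumes superexponential convergence of the input and asks only for convergence in probability of the output.

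\begin{theorem}\label{thm1}
Fix $\sT\in\{w,\tau,s\}$. The following are equivalent.
\begin{itemize}
\item[(a)] Every $\kappa_t$ is $\sT$-stable.
\item[(b)] For every starting time, every label space, and all initial data whose empirical measures satisfy the $\sT$-LDP with some rate function $I$, the sequence $\{d^N\}$ satisfies the $\sT$-LDP with rate function $L$.
\end{itemize}
In that case, for the same data, $\{b^N\}$ satisfies the $\sT$-LDP with rate function $J$. For $\sT\in\{\tau,s\}$, if (a) holds for one Borel policy, then it holds for all Borel policies.
\end{theorem}

In the weak topology the condition can be made explicit. For $z\sim\nu$, define
\begin{align*}
D_t(\nu)&=\mathrm{Law}\big(z,\kappa_t^\nu(\cdot|z)\big)\in\P(\sE\times\P(\sE)),\\
\bar D_t(\nu)&=\mathrm{Law}\big(\kappa_t^\nu(\cdot|z)\big)\in\P(\P(\sE)).
\end{align*}
So $\bar D_t(\nu)$ describes how the transition laws are distributed across a population $\nu$.

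\begin{theorem}\label{thm2}
Consider agents without labels, and use weak topologies throughout. The following are equivalent.
\begin{itemize}
\item[(i)] Every $\bar D_t$ is continuous.
\item[(ii)] For every starting time and all initial data whose empirical measures satisfy an LDP, $\{b^N\}$ satisfies the LDP with rate function $J$.
\item[(iii)] The conclusion of (ii) holds for every starting time and all deterministic initial data whose empirical measures converge.
\end{itemize}
The three statements obtained by replacing $(\bar D_t,b^N,J)$ with $(D_t,d^N,L)$ are also equivalent to one another, and they hold if and only if every $\kappa_t$ is $w$-stable.
\end{theorem}

We now give two conditions on the components of the game. Either one suffices.

\begin{assumption}\label{as1}
For each $t$, the map $(x,a,\mu)\mapsto p_t^\mu(\cdot|x,a)$ is weakly continuous. The set of discontinuity points of $x\mapsto\pi_{t+1}(\cdot|x)\in\P(\sA)$ is null for every measure $p_t^\mu(\cdot|x,a)$.
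\end{assumption}

\begin{assumption}\label{as2}
For each $t$, the transition kernel has the form
\begin{align*}
p_t^\mu(\cdot|z)&=\int_{\sX^m}Q\big(\cdot\,\big|\,z,\mathbf x,u(z,\mu)\big)\,\mu^{\otimes m}(d\mathbf x),\\
u(z,\mu)&=\Big(\int_{\sX^{k_n}}\beta_n(z,\mathbf x)\,\mu^{\otimes k_n}(d\mathbf x)\Big)_{n\ge1},
\end{align*}
where all of the following objects may depend on $t$. We have $m\ge0$, and the functions $\beta_n:\sE\times\sX^{k_n}\to[-1,1]$ are Borel. The values of $u$ lie in a Borel set $\sU\subset[-1,1]^{\mathbb N}$. Finally, $Q$ is a Borel stochastic kernel on $\sX$ given $\sE\times\sX^m\times\sU$, and $u\mapsto Q(B|z,\mathbf x,u)$ is continuous on $\sU$ for each Borel set $B$ and each $(z,\mathbf x)$.
\end{assumption}

Assumption~\ref{as2} requires no regularity in the states, the actions or the policy. It covers the following models.
\begin{itemize}
\item[(A)] Any kernel for which $\mu\mapsto p_t^\mu(B|x,a)$ is weakly continuous for each fixed $B,x,a$. Take $m=0$ and let $(\beta_n)$ be a convergence-determining sequence in $C_b(\sX)$. Then $u$ is a homeomorphism of $\P(\sX)$ onto a Borel set $\sU$. Finite games with continuous transition probabilities are a special case.
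\item[(B)] The dynamics $x'=F\big(x,a,\int\beta(x,a,y)\,\mu(dy)\big)+w$ on $\mathbb R^d$, where $\beta$ is bounded and Borel, $F$ is Borel and continuous in its last argument, and $w$ has a density. Here we use the continuity of translations in $L^1$.
\item[(C)] Random matching: each Agent~$i$ independently picks a uniform index $j$ and moves to $F(x_i,a_i,x_j,w_i)$, where $F$ is any Borel map and the noises $w_i$ are i.i.d.\ with any law. Take $m=1$.
\end{itemize}

\begin{theorem}\label{thm3}
Consider the standard initial data, with any $\mu(0)$, and let $I=R(\cdot|\nu(0))$.
\begin{itemize}
\item[(a)] Under Assumption~\ref{as1}, $\{d^N\}$ and $\{b^N\}$ satisfy the $w$-LDP with rate functions $L$ and $J$.
\item[(b)] Under Assumption~\ref{as2}, for every Borel policy, $\{d^N\}$ and $\{b^N\}$ satisfy the $s$-LDP with rate functions $L$ and $J$. In particular, they satisfy the LDP in the setwise and weak topologies.
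\end{itemize}
\end{theorem}

\section{Comparison with Prior Literature}\label{sec2}

In \cite{Sal21} the dynamics is $x'=F_t(x,a,\mu,w)$, $a=G_t(x,v)$, where $F_t$ and $G_t$ are continuous for each value of the noises $w$ and $v$. By dominated convergence this implies Assumption~\ref{as1}. Hence Theorem~\ref{thm3}(a) contains the main theorem of \cite{Sal21} and its version for paths.

Fischer \cite[Section~4]{Fis14} proves a $w$-LDP when the map from the law of the noise to the law of the solution is weakly continuous at noise laws of finite entropy. He verifies this for finite-horizon systems with continuous update maps. We expect that Theorem~\ref{thm3}(a) could also be reached by combining his result with the representation theorem of \cite{BlDu83}. Our main contributions are therefore Theorems~\ref{thm1}, \ref{thm2} and \ref{thm3}(b).

In the resampling models of \cite{MoGu98,DaMo05}, all particles are drawn from one law $\Gamma_t(b^N(t))$. The LDP is obtained there under continuity together with a tightness condition \cite{MoGu98}, or under minorization and absolute continuity conditions \cite{DaMo05}; see the account in \cite[Section~3]{Sal21}. These models are the case $\kappa_t^\nu(\cdot|z)=\Gamma_t(\nu)$ of (\ref{dyn}). Here $\bar D_t(\nu)=\delta_{\Gamma_t(\nu)}$, so the criterion in Theorem~\ref{thm2} is just the continuity of $\Gamma_t$.

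The method of \cite{MoZa03} is a change of measure from independent particles. So are the methods of \cite{Lac18,HHMT}, which treat diffusions with measurable or singular drifts. Such a change of measure need not exist in model (C), where agents may copy one another's states. For independent samples, the $s$-LDP follows from the work of Eichelsbacher and Schmock \cite{EiSc02}. Gottlieb \cite{Got00} characterized the Markov transitions that propagate chaos through their action on deterministic initial data, and Theorem~\ref{thm2} is a large deviations counterpart of his result.

Several ideas in our proof are known. Composing an LDP with a conditional LDP is done in \cite{DiZa92,Big04}, and a Sanov theorem for independent particles with a Feller kernel appears in \cite{DaGa87}. Superexponential replacement estimates go back to \cite{KiOlVa89}, and their local form in Lemma~\ref{lem1} is a version of the quasi-continuity of \cite{BoGu99}. Reducing an LDP to limit theorems under laws with entropy of order $N$ is the basis of \cite{DuEl97,BuDuFi12,Mar18}. The additional step here is Lemma~\ref{lem3}, which derives the replacement estimate from a law of large numbers for the original dynamics, by conditioning and attaching labels.

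We close this section with two examples. The first shows that the hypothesis on the policy cannot simply be deleted from \cite{Sal21} or from Assumption~\ref{as1}.

\begin{proposition}\label{prop1}
There is a game with compact spaces, continuous $F_t$ and a continuous cost that has a mean-field equilibrium policy under which $\{b^N(1)\}_{N\ge1}$, with standard initial data, satisfies no $w$-LDP.
\end{proposition}

\begin{proof}
Let $\sX=[0,1]$, $\sA=\{0,1\}$, $\mu(0)=\frac12(\delta_0+\delta_1)$ and $F_t=\int y\,\mu(dy)$. Let the one-stage cost be $a|x-\frac12|$. The policy $a=1_{\{x=1/2\}}$ has zero cost, so it is an equilibrium policy. At time $1$ all agents choose the same action. This action is $1$ with probability $\binom{N}{N/2}2^{-N}$ if $N$ is even, and with probability $0$ if $N$ is odd.

Suppose that an LDP holds. The upper bound along even $N$ forces the infimum of the rate function over the closed set $\{\gamma:\gamma(a=1)=1\}$ to be zero. The lower bound for the larger open set $\{\gamma:\gamma(a=1)>\frac12\}$ then fails along odd $N$.
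\end{proof}

The second example shows that the labels in Definition~\ref{stable} cannot be dropped for $\sT=w$. It also shows that $s$-stability does not imply $w$-stability.

\begin{proposition}\label{prop2}
Let $\sE=[0,1]$ and let $\kappa^\nu(\cdot|z)$ be the Bernoulli law with parameter $r_\nu(z)=\nu([0,z))+\frac12\nu(\{z\})$. Then $\kappa$ satisfies Definition~\ref{stable} for $\sT=w$ when $\sM$ is a single point, and it satisfies Assumption~\ref{as2}. However, $\bar D$ is discontinuous.
\end{proposition}

\begin{proof}
Let $q_\nu$ be the quantile function of $\nu$ and let $V$ be uniform on $(0,1)$. Since $\rE[V|q_\nu(V)]=r_\nu(q_\nu(V))$, we have
$$
\int f\,r_\nu\,d\nu=\int_0^1f(q_\nu(v))\,v\,dv,\qquad f\in C_b(\sE).
$$
Weak convergence implies almost everywhere convergence of quantile functions. Hence $\nu\mapsto\nu\otimes\kappa^\nu$ is weakly continuous, and the first claim follows from Lemma~\ref{lem2}(a) below. Assumption~\ref{as2} holds with $m=0$ and $\beta_1(z,x)=1_{\{x<z\}}+\frac121_{\{x=z\}}$. Finally, the Bernoulli parameter is uniformly distributed on $[0,1]$ when $\nu$ is uniform on $[0,1/n]$, whereas it equals $\frac12$ when $\nu=\delta_0$.
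\end{proof}

\section{Proof of Large Deviations Principle}\label{sec3}

We use the contraction principle, Varadhan's lemma and the Dawson--G\"artner projective limit theorem \cite[Theorems 4.2.1, 4.3.1, 4.6.1]{DeZe98}. The last two are applied only in weak topologies, and the first only to maps that are both Borel and continuous. We also use the chain rule and the Donsker--Varadhan formula
$$
R(\gamma|\theta)=\sup_{f\in C_b}\big\{\ip f\gamma-\log\ip{e^f}{\theta}\big\};
$$
see \cite[Theorem C.3.1, Lemma 1.4.3]{DuEl97}. Two further facts are needed.

\begin{itemize}
\item[(F1)] On a Polish space, a sequence that satisfies an LDP with compact level sets is exponentially tight. Conversely, let $\{Z^N\}$ be exponentially tight. Suppose that for each point $x$, the infimum over open sets $O\ni x$ of the upper limit of $\frac1N\log\rP\{Z^N\in O\}$ equals $-I(x)$, and that the same holds for the lower limit. Then $\{Z^N\}$ satisfies the LDP with rate function $I$, and $I$ has compact level sets \cite[Exercise 4.1.10, Theorem 4.1.11, Lemma 1.2.18]{DeZe98}.
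\item[(F2)] Let $X_\alpha\ge0$ be finitely many functions of a finite family of independent variables, and suppose that each variable enters at most $\Delta$ of them. Then $\rE\prod_\alpha X_\alpha^{1/\Delta}\le\prod_\alpha(\rE X_\alpha)^{1/\Delta}$ (Finner's inequality \cite{Fin92}).
\end{itemize}

For events $A_N$, write $\ex(A_N)=\limsup_N\frac1N\log\rP(A_N)$. Given random measures $\xi^N$ and real random variables $\Theta^N$, we write ``$\Theta^N\leadsto\theta$ at $\lambda$'' if
\begin{equation}\label{leads}
\lim_{\delta\downarrow0}\ex\big\{\rho(\xi^N,\lambda)<\delta,\ |\Theta^N-\theta|>\eps\big\}=-\infty\quad\text{for all }\eps>0.
\end{equation}
Our first lemma separates the weak LDP from the choice of topology. It also applies on path space.

\begin{lemma}\label{lem1}
A sequence $\{\xi^N\}$ satisfies the $\sT$-LDP with rate function $I$ if and only if it satisfies the $w$-LDP with rate function $I$ and $\ip h{\xi^N}\leadsto\ip h\lambda$ at $\lambda$, for every $\sT$-test $h$ and every $\lambda$ with $I(\lambda)<\infty$.
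\end{lemma}

\begin{proof}
The $\sT$-LDP implies the $w$-LDP, since $\sT$ is finer than $w$. The sets
$$
\{\xi:\rho(\xi,\lambda)\le\delta,\ |\ip h\xi-\ip h\lambda|\ge\eps\}
$$
are $\sT$-closed and decrease to the empty set as $\delta\downarrow0$. They therefore miss any given level set of $I$ for small $\delta$. The upper bound now gives (\ref{leads}).

For the converse, let $I(\lambda)<\infty$ and let $U$ be a $\sT$-neighbourhood of $\lambda$ defined by finitely many tests. By hypothesis,
\begin{equation}\label{nbhd}
\lim_{\delta\downarrow0}\ex\{\rho(\xi^N,\lambda)<\delta,\ \xi^N\notin U\}=-\infty .
\end{equation}
Together with the weak lower bound for balls, this yields the $\sT$-lower bound.

Next, let $K=\{I\le c\}$. Suppose that $\lambda_n\to\lambda$ weakly in $K$ and that $|\ip h{\lambda_n}-\ip h\lambda|>\eps$ for all $n$. For every $\delta$, the $\sT$-open set $\{\xi:\rho(\xi,\lambda)<\delta,\ |\ip h\xi-\ip h\lambda|>\eps\}$ contains some $\lambda_n$. By the lower bound its exponential rate is at least $-c$, which contradicts the hypothesis. Hence the identity map from $(K,w)$ to $(K,\sT)$ is continuous, and $K$ is $\sT$-compact.

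Finally, let $B$ be a Borel set and let $c<\inf_{\bar B}I$. Each $\lambda\in K$ has a neighbourhood $U$ as above that is disjoint from $B$. By (\ref{nbhd}), there is a weak open ball $O_\lambda$ around $\lambda$ with $\ex\{\xi^N\in O_\lambda\cap B\}\le-c$. Finitely many of these balls cover $K$. The complement of their union is weakly closed and disjoint from $K$. Therefore $\ex\{\xi^N\in B\}\le-c$.
\end{proof}

\subsection{One-step Particle Model}

In this subsection we work with the model (\ref{onestep}). For $f\in B(\sS\times\sE')$, define
$$
H(f,\lambda)=\int\log\Big(\int e^{f(y,z')}\kappa^{\lambda_\sE}(dz'|z)\Big)\lambda(dy).
$$
By conditional independence,
\begin{equation}\label{mgf}
\rE\big[e^{N\ip f{\eta^N}}\,\big|\,Y\big]=e^{NH(f,\xi^N)} .
\end{equation}

\begin{lemma}\label{lem2}
Let $h,g\in B((\sS\times\sE')^k)$ with $0\le g\le1$, and let $r>0$. Then
\begin{itemize}
\item[(a)] $\rE\big[(\ip h{\eta^N}-\ip h{\Phi(\xi^N)})^2\,\big|\,Y\big]\le8k^2\|h\|^2/N$;
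\item[(b)] $\rE\big[\exp\big(\tfrac{rN}k\ip g{\eta^N}\big)\,\big|\,Y\big]\le\exp\big(rk+\tfrac Nke^r\ip g{\Phi(\xi^N)}\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $Y$. The difference in (a) is an average, over $k$-tuples of indices, of terms bounded by $2\|h\|$. The product of two such terms has mean zero when all $2k$ indices are distinct. The proportion of $2k$-tuples with a repeated index is at most $2k^2/N$. This proves (a).

For (b), let $g_{\mathbf i}$ be the value of $g$ at the agents $\mathbf i=(i_1,\ldots,i_k)$, and put $\Delta=kN^{k-1}$. The exponent equals $\frac r\Delta\sum_{\mathbf i}g_{\mathbf i}$. At most $k^2N^{k-1}$ tuples have a repeated index, and they contribute at most $rk$. Each index occurs in at most $\Delta$ of the remaining tuples. Apply (F2) to the variables $e^{rg_{\mathbf i}}$ for these tuples, and use
$$
\rE e^{rg_{\mathbf i}}\le1+e^r\rE g_{\mathbf i}\le\exp(e^r\rE g_{\mathbf i}).
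$$
The sum of $\rE g_{\mathbf i}$ over tuples of distinct indices is at most $N^k\ip g{\Phi(\xi^N)}$, which gives (b).
\end{proof}

By part (a), the conclusion in Definition~\ref{stable} is equivalent to
\begin{equation}\label{stab2}
\ip h{\Phi(\xi^N)}\to\ip h{\Phi(\lambda)}\quad\text{in probability, for every $\sT$-test }h.
\end{equation}
In particular, $\kappa$ is $\sT$-stable if $\Phi$ is $\sT$-continuous for every label space.

The next lemma is the main step. The function $H$ is not linear in the transition laws, so it is not determined by $\Phi$ in a continuous way. We control it by recording an approximation of each agent's exponential moment in a label.

\begin{lemma}\label{lem3}
Let $\{\xi^N\}$ satisfy the $\sT$-LDP with rate function $I$. Suppose that $I(\lambda)<\infty$ and that $\kappa$ is $\sT$-stable at $\nu=\lambda_\sE$. Then, for every $\sT$-test $h$ on $\sS\times\sE'$ and every $f\in C_b(\sS\times\sE')$,
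$$
\ip h{\Phi(\xi^N)}\leadsto\ip h{\Phi(\lambda)}\quad\text{and}\quad H(f,\xi^N)\leadsto H(f,\lambda)\quad\text{at }\lambda .
$$
\end{lemma}

\begin{proof}
Fix $h$ and $f$. Write either claim as $\Theta^N\leadsto\theta$, and suppose that it fails. Then there are $\eps>0$, $c<\infty$ and $N_1<N_2<\cdots$ such that the events
$$
A_j=\{\rho(\xi^{N_j},\lambda)<1/j,\ |\Theta^{N_j}-\theta|>\eps\}
$$
satisfy $\rP(A_j)\ge e^{-cN_j}$.

\emph{Step 1: new labels.} Put
$$
U_i^N=\int e^{f(Y_i,z')}\kappa^{\xi_\sE^N}(dz'|z_i),\qquad U(y)=\int e^{f(y,z')}\kappa^\nu(dz'|z).
$$
These numbers lie in $[e^{-\|f\|},e^{\|f\|}]$. Let $\alpha=\eps e^{-\|f\|}/3$ and let $\sG$ be a finite $\alpha$-net in this interval. Give Agent~$i$ the additional label $v_i$, defined as the smallest point of $\sG$ with $|v_i-U_i^N|\le\alpha$. Let $\tilde\xi^N\in\P(\sG\times\sS)$ be the empirical measure of the pairs $(v_i,Y_i)$.

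\emph{Step 2: conditioning.} The mean measures $\rE[\xi^{N_j}|A_j]$ converge weakly to $\lambda$, and $\sG$ is finite. Hence the laws of $\tilde\xi^{N_j}$ under $\rP(\cdot|A_j)$ are tight. Pass to a convergent subsequence and choose a point $\tilde\lambda$ in the support of the limit law. Each open ball around $\tilde\lambda$ has a conditional probability with positive lower limit. After passing to a further subsequence and renumbering, the events
$$
A_j'=A_j\cap\{\rho(\tilde\xi^{N_j},\tilde\lambda)<1/j\}
$$
therefore satisfy $\rP(A_j')\ge e^{-(c+1)N_j}$. In particular, $\tilde\lambda_\sS=\lambda$. Let $\rP_j=\rP(\cdot|A_j')$. The event $A_j'$ and the new labels depend only on $Y$. Thus under $\rP_j$ we again have a model of the form (\ref{onestep}), with the same kernel and with label space $\sG\times\sM$.

\emph{Step 3: $\tilde\xi^{N_j}\to\tilde\lambda$ sharply in $\sT$ under $\rP_j$.} This is clear for $\sT=w$. Otherwise, let $\varphi$ be a $\sT$-test of order $k$ on $\sG\times\sS$, and let $\sigma>0$. Since $\sG$ is finite and $C_b(\sS^k)$ is dense in $L^1(\lambda^{\otimes k})$, there is a bounded continuous $\varphi'$ such that
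$$
g(\mathbf y)=\max_{\mathbf v\in\sG^k}|\varphi-\varphi'|(\mathbf v,\mathbf y)
$$
satisfies $\ip g\lambda<\sigma$. The function $g$ is a $\sT$-test on $\sS$, and
$$
|\ip\varphi{\tilde\xi^{N_j}}-\ip\varphi{\tilde\lambda}|\le|\ip{\varphi'}{\tilde\xi^{N_j}}-\ip{\varphi'}{\tilde\lambda}|+\ip g{\xi^{N_j}}+\sigma .
$$
The first term on the right tends to zero uniformly on $A_j'$, because $\gamma\mapsto\gamma^{\otimes k}$ is weakly continuous. For any $\delta>0$ and $j>1/\delta$,
$$
\rP_j\{\ip g{\xi^{N_j}}>2\sigma\}\le e^{(c+1)N_j}\,\rP\{\rho(\xi^{N_j},\lambda)<\delta,\ \ip g{\xi^{N_j}}>2\sigma\}.
$$
Since $\delta$ is arbitrary, Lemma~\ref{lem1} shows that the left side decays superexponentially. As $\sigma$ is arbitrary, the convergence is sharp.

\emph{Step 4: contradiction.} By stability, (\ref{stab2}) holds under $\rP_j$ for $\tilde\xi^{N_j}$ and $\tilde\lambda$. If $\Theta^N=\ip h{\Phi(\xi^N)}$, this contradicts the definition of $A_j$.

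Suppose instead that $\Theta^N=H(f,\xi^N)=\frac1N\sum_i\log U_i^N$. For $\psi\in C_b(\sG\times\sS)$, apply (\ref{stab2}) to the bounded continuous function $\psi(v,y)(e^{f(y,z')}-v)$. Its integral with respect to $\Phi(\tilde\xi^N)$ is $\frac1N\sum_i\psi(v_i,Y_i)(U_i^N-v_i)$, whose absolute value is at most $\alpha\ip{|\psi|}{\tilde\xi^N}$. In the limit we obtain
$$
\Big|\int\psi(v,y)\,(U(y)-v)\,d\tilde\lambda\Big|\le\alpha\int|\psi|\,d\tilde\lambda .
$$
Since such $\psi$ are dense in $L^1(\tilde\lambda)$, it follows that $|U(y)-v|\le\alpha$ for $\tilde\lambda$-almost every $(v,y)$. The logarithm is $e^{\|f\|}$-Lipschitz on our interval. Therefore
$$
|H(f,\xi^{N_j})-H(f,\lambda)|\le\frac{2\eps}3+\Big|\int\log v\,d\tilde\xi^{N_j}-\int\log v\,d\tilde\lambda\Big|.
$$
For large $j$ the right side is less than $\eps$ on $A_j'$, a contradiction.
\end{proof}

Combining the last two lemmas gives a tail estimate. Under the hypotheses of Lemma~\ref{lem3}, let $g$ be a $\sT$-test of order $k$ with $0\le g\le1$ and $\ip g{\Phi(\lambda)}<e^{-r}$. Then
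\begin{equation}\label{tail}
\lim_{\delta\downarrow0}\ex\big\{\rho(\xi^N,\lambda)<\delta,\ \ip g{\eta^N}>\eps\big\}\le-\frac{r\eps-1}k .
\end{equation}
Indeed, Lemma~\ref{lem3} allows us to discard the event $\ip g{\Phi(\xi^N)}>e^{-r}$. On its complement we apply Lemma~\ref{lem2}(b) and Markov's inequality.

\begin{proposition}\label{prop3}
Let $\{\xi^N\}$ satisfy the $\sT$-LDP with rate function $I$. Suppose that $\kappa$ is $\sT$-stable at $\lambda_\sE$ whenever $I(\lambda)<\infty$. Then $\{\eta^N\}$ satisfies the $\sT$-LDP with rate function
$$
I'(\Lambda)=I(\Lambda_\sS)+R\big(\Lambda\,|\,\Phi(\Lambda_\sS)\big).
$$
\end{proposition}

\begin{proof}
For $\Lambda\in\P(\sS\times\sE')$, write $\lambda=\Lambda_\sS$ and $\nu=\lambda_\sE$. Since $\xi^N=\eta^N_\sS$, for each $\delta>0$ we have $\rho(\xi^N,\lambda)<\delta$ whenever $\eta^N$ lies in a small enough weak neighbourhood of $\Lambda$.

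\emph{Step 1: local upper bound.} We claim that $\inf_O\ex\{\eta^N\in O\}\le-I'(\Lambda)$, where $O$ runs over the weakly open neighbourhoods of $\Lambda$. We know that
$$
\lim_{\delta\downarrow0}\ex\{\rho(\xi^N,\lambda)<\delta\}\le-I(\lambda),
$$
so we may assume that $I(\lambda)<\infty$. Fix $f\in C_b(\sS\times\sE')$ and $\eps,\delta>0$. For small $O$, (\ref{mgf}) and Markov's inequality give
\begin{align*}
\rP\{\eta^N\in O\}&\le\rP\{\rho(\xi^N,\lambda)<\delta\}\,e^{-N(\ip f\Lambda-H(f,\lambda)-2\eps)}\\
&\quad+\rP\{\rho(\xi^N,\lambda)<\delta,\ |H(f,\xi^N)-H(f,\lambda)|>\eps\}.
\end{align*}
Let $\delta\downarrow0$ using Lemma~\ref{lem3}, and then let $\eps\downarrow0$. This gives
$$
\inf_O\ex\{\eta^N\in O\}\le-I(\lambda)-\ip f\Lambda+H(f,\lambda).
$$
By Jensen's inequality, $H(f,\lambda)\le\log\ip{e^f}{\Phi(\lambda)}$. The Donsker--Varadhan formula now proves the claim.

\emph{Step 2: lower bound.} Let $I'(\Lambda)<\infty$ and let $O\ni\Lambda$ be weakly open. We show that
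\begin{equation}\label{lower}
\liminf_N\frac1N\log\rP\{\eta^N\in O\}\ge-I'(\Lambda).
\end{equation}
For $f\in B(\sS\times\sE')$, define
$$
\Lambda^f(dy,dz')=\lambda(dy)\,\frac{e^{f(y,z')}\kappa^\nu(dz'|z)}{\int e^{f(y,z'')}\kappa^\nu(dz''|z)} .
$$
Then $R(\Lambda^f|\Phi(\lambda))=\ip f{\Lambda^f}-H(f,\lambda)$.

First suppose that $\Lambda=\Lambda^f$ with $f$ continuous. Choose $g_1,\ldots,g_n\in C_b(\sS\times\sE')$ with $\|g_j\|\le1$ and $g_1=f/(1+\|f\|)$ such that, for all small $\eps>0$,
$$
W=\{\gamma:\ip{g_j}\gamma<\ip{g_j}\Lambda+\eps\text{ for all }j\le n\}\subset O.
$$
Let $G_N$ be the event that $|H(\varphi,\xi^N)-H(\varphi,\lambda)|\le\eps^2/8$ for each of the functions $\varphi=f,f+\eps g_1,\ldots,f+\eps g_n$. By Lemma~\ref{lem3} and the lower bound for $\xi^N$,
$$
\liminf_N\frac1N\log\rP(G_N)\ge-I(\lambda).
$$
Hoeffding's lemma, applied for each $y$ and then integrated, gives
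$$
H(f+\eps g_j,\lambda)-H(f,\lambda)\le\eps\ip{g_j}\Lambda+\eps^2/2 .
$$
Let $\tilde\rP$ have density $e^{N(\ip f{\eta^N}-H(f,\xi^N))}$ with respect to $\rP(\cdot|Y)$. On $G_N$, (\ref{mgf}) and Markov's inequality yield
$$
\tilde\rP\{\ip{g_j}{\eta^N}\ge\ip{g_j}\Lambda+\eps\}\le e^{N(\eps^2/2+\eps^2/4-\eps^2)}=e^{-N\eps^2/4}.
$$
Undoing the change of measure, we find that on $G_N$
$$
\rP\{\eta^N\in W|Y\}\ge\big(1-ne^{-N\eps^2/4}\big)\,e^{-N[R(\Lambda|\Phi(\lambda))+\eps(1+\|f\|)+\eps^2/8]} .
$$
Integrating over $G_N$, and letting $N\to\infty$ and then $\eps\downarrow0$, proves (\ref{lower}) in this case.

For general $\Lambda$, it suffices to find $f_n\in C_b(\sS\times\sE')$ such that $\Lambda^{f_n}\to\Lambda$ and $R(\Lambda^{f_n}|\Phi(\lambda))\to R(\Lambda|\Phi(\lambda))$. Choose a finite version $\phi$ of $d\Lambda/d\Phi(\lambda)$ with $\int\phi(y,z')\kappa^\nu(dz'|z)=1$ for all $y$, and put
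$$
\phi_n=\frac1n+\Big(1-\frac1n\Big)\Big(\phi\wedge n+1-\int(\phi\wedge n)(y,z'')\,\kappa^\nu(dz''|z)\Big).
$$
Each $\phi_n(y,\cdot)$ is a probability density with respect to $\kappa^\nu(\cdot|z)$. Moreover, $\frac1n\le\phi_n\le(\phi\wedge n)+1$ and $\phi_n\to\phi$ pointwise. Since $(\phi+1)\log(\phi+1)$ is $\Phi(\lambda)$-integrable, dominated convergence shows that $\Lambda^{\log\phi_n}\to\Lambda$ in total variation and that the entropies converge. Finally, each bounded function $\log\phi_n$ is the $\Phi(\lambda)$-almost everywhere limit of a uniformly bounded sequence of continuous functions. Along that sequence, the tilted measures and their entropies converge by bounded convergence. A diagonal choice gives $f_n$.

\emph{Step 3: exponential tightness.} By (F1), $\{\xi^N\}$ is exponentially tight, so it suffices to treat the marginals $\eta^N_{\sE'}$. Fix a complete metric on $\sE'$. We first show that for all $c,\eps>0$ there is a compact set $K\subset\sE'$ with
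\begin{equation}\label{tight}
\ex\big\{\eta^N(\dist(z',K)>\eps)>\eps\big\}\le-c .
\end{equation}
Put $r=(c+2)/\eps$. For each $\lambda$ with $I(\lambda)\le c$, choose a compact set $K_\lambda$ with $\Phi(\lambda)(z'\notin K_\lambda)<e^{-r}$. Apply (\ref{tail}) to the continuous function $g_\lambda=1\wedge(\dist(z',K_\lambda)/\eps)$. We obtain an open ball $O_\lambda$ around $\lambda$ with
$$
\ex\{\xi^N\in O_\lambda,\ \ip{g_\lambda}{\eta^N}>\eps\}\le-c .
$$
Cover $\{I\le c\}$ by finitely many of these balls, and let $K$ be the union of the corresponding sets $K_\lambda$. The upper bound for $\xi^N$ outside the balls then gives (\ref{tight}).

Now apply (\ref{tight}) with $(jc+1,2^{-j})$ in place of $(c,\eps)$. This gives compact sets $K_j$ with
$$
\rP\big\{\eta^N(\dist(z',K_j)>2^{-j})>2^{-j}\big\}\le e^{-jcN}
$$
for all large $N$. After enlarging $K_j$, the inequality holds for all $N$. The set of $\gamma\in\P(\sE')$ with $\gamma(\dist(\cdot,K_j)>2^{-j})\le2^{-j}$ for all $j\ge1$ is tight, because the sets $\bigcap_{j\ge n}\{\dist(\cdot,K_j)\le2^{-j}\}$ are closed and totally bounded. The probability that $\eta^N_{\sE'}$ lies outside this set is at most $\sum_{j\ge1}e^{-jcN}$. This proves exponential tightness. By Steps 1--3 and (F1), $\{\eta^N\}$ satisfies the $w$-LDP with rate function $I'$.

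\emph{Step 4: the finer topologies.} Let $\sT\in\{\tau,s\}$ and $I'(\Lambda)<\infty$. Let $h$ be a $\sT$-test of order $k$; we may assume that $0\le h\le1$. Given $\eps,r>0$, choose a continuous $h'$ with values in $[0,1]$ such that $g=|h-h'|$ satisfies $\ip g{\Phi(\lambda)}<e^{-r}$ and $\ip g\Lambda<\eps$. When $\eta^N$ is weakly close enough to $\Lambda$, the inequality $|\ip h{\eta^N}-\ip h\Lambda|>3\eps$ implies $\ip g{\eta^N}>\eps$. Hence (\ref{tail}) gives
$$
\lim_{\delta\downarrow0}\ex\big\{\rho(\eta^N,\Lambda)<\delta,\ |\ip h{\eta^N}-\ip h\Lambda|>3\eps\big\}\le-\frac{r\eps-1}k .
$$
Let $r\to\infty$ and apply Lemma~\ref{lem1}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm1}}

Relative entropy on a countable product is the increasing limit of the relative entropies of the finite-dimensional marginals. The chain rule therefore gives $L(\Lambda)=\sup_TL_T(\Lambda_{[T]})$, where
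\begin{equation}\label{chain}
L_T(\Lambda_{[T]})=I(\Lambda_{[0]})+\sum_{t<T}R\big(\Lambda_{[t+1]}\,\big|\,\Lambda_{[t]}\otimes\kappa_t^{\Lambda_t}\big).
\end{equation}

Assume (a). At time $t$, regard $(\ell_i^N,z_i^N(0),\ldots,z_i^N(t-1))$ as the label of Agent~$i$. By Proposition~\ref{prop3} and induction, $\{d^N_{[T]}\}$ satisfies the $\sT$-LDP with rate function $L_T$, for every $T$. The Dawson--G\"artner theorem then gives the $w$-LDP for $\{d^N\}$ with rate function $L$.

Each test on path space depends only on the times up to some $T$, and $\Lambda\mapsto\Lambda_{[T]}$ is weakly continuous. Hence the local condition of Lemma~\ref{lem1} passes from $d^N_{[T]}$ to $d^N$. This proves (b). The map $\Lambda\mapsto(\Lambda_t)_{t\ge0}$ is Borel and $\sT$-continuous, so the LDP for $\{b^N\}$ follows by contraction.

Assume (b), and let $\xi^N\to\lambda$ sharply. Use these configurations as initial data at time $t_0$, and let $\Phi$ correspond to $\kappa_{t_0}$. By (\ref{chain}), every zero $\Lambda$ of $L$ satisfies $\Lambda_{[1]}=\Phi(\lambda)$. Since $L$ has compact level sets, its infimum over the $\sT$-closed set
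$$
\{\Lambda:|\ip h{\Lambda_{[1]}}-\ip h{\Phi(\lambda)}|\ge\eps\}
$$
is positive. The probability of this set therefore tends to zero, which proves (a).

Finally, let $\sT\in\{\tau,s\}$. Integrating the new actions out of a test against $\pi_{t+1}$ produces a test that does not involve the new actions. Hence (\ref{stab2}) holds for all tests if and only if it holds for tests of this kind. For these, $\ip h{\Phi(\cdot)}$ depends only on $p_t$. \qed

\begin{remark}
For given initial data, the proof uses the stability of $\kappa_t$ only at the measures $\Lambda_t$ with $L_t(\Lambda_{[t]})<\infty$. Stability at these measures is therefore sufficient for the LDP.
\end{remark}

\subsection{Proof of Theorem~\ref{thm2}}

All topologies in this subsection are weak. The implication (ii)$\Rightarrow$(iii) is immediate in both versions.

\emph{Sufficiency for paths.} Consider a kernel $\kappa$ as in (\ref{onestep}) for which $D(\nu)=\mathrm{Law}(z,\kappa^\nu(\cdot|z))$ is continuous in $\nu$. We show that $\Phi$ is continuous for every label space.

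Let $\lambda_n\to\lambda$ in $\P(\sM\times\sE)$, with $\sE$-marginals $\nu_n\to\nu$. Let $\Pi_n$ be the law of $(\ell,z,\kappa^{\nu_n}(\cdot|z))$ under $\lambda_n$. This sequence is tight. Any limit point has $(\ell,z)$-marginal $\lambda$ and $(z,q)$-marginal $D(\nu)$. The latter is concentrated on the graph $q=\kappa^\nu(\cdot|z)$. Hence $\Pi_n$ converges to the law of $(\ell,z,\kappa^\nu(\cdot|z))$ under $\lambda$. For $h\in C_b(\sS\times\sE')$, the function $(y,q)\mapsto\int h(y,z')\,q(dz')$ is bounded and continuous. Therefore $\ip h{\Phi(\lambda_n)}\to\ip h{\Phi(\lambda)}$, and $\kappa$ is $w$-stable.

By Theorem~\ref{thm1}, the $w$-stability of all $\kappa_t$ in turn implies (ii) for paths.

\emph{Sufficiency for flows.} Define
$$
C_t(\nu,\gamma)=\inf\{R(\Gamma|\nu\otimes\kappa_t^\nu):\Gamma\in\P(\sE^2)\text{ has marginals }\nu\text{ and }\gamma\}.
$$
We first note that
\begin{equation}\label{sum}
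J(\bnu)=I(\nu_0)+\sum_{t\ge0}C_t(\nu_t,\nu_{t+1}).
\end{equation}
Projecting the $t$th term of (\ref{chain}) onto $(z(t),z(t+1))$ gives the inequality $\ge$. For the reverse inequality, choose couplings that are within $\eps2^{-t}$ of optimal, and let $\Lambda$ be the law of the Markov chain with these two-time marginals.

Assume (i). We show by induction that $B_T^N=(b^N(t))_{t\le T}$ satisfies the LDP with rate function $J_T=I(\nu_0)+\sum_{t<T}C_t(\nu_t,\nu_{t+1})$. This holds for $T=0$. Suppose that it holds for $T$.

Consider the one-step model in which Agent~$i$ has the label $B_T^N$ and the ``state'' $q_i=\kappa_T^{b^N(T)}(\cdot|z_i^N(T))\in\P(\sE)$, and the kernel is $\iota(dz'|q)=q(dz')$. Its output is $(z_i^N(T+1))_{i\le N}$. The kernel $\iota$ is $w$-stable by the first part of the proof. The input empirical measure is $\delta_{B_T^N}\otimes\bar D_T(b^N(T))$. This is a continuous injective function of $B^N_T$, so it satisfies an LDP, and Proposition~\ref{prop3} applies.

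The output empirical measure lies in the closed set of measures of the form $\delta_B\otimes\Gamma'$, on which $\delta_B\otimes\Gamma'\mapsto(B,\Gamma'_\sE)$ is continuous. By contraction, $B^N_{T+1}$ satisfies the LDP with rate function
$$
J_T(\nu_0,\ldots,\nu_T)+\inf_{\Gamma'}R\big(\Gamma'\,\big|\,\bar D_T(\nu_T)\otimes\iota\big),
$$
where $\Gamma'$ has marginals $\bar D_T(\nu_T)$ and $\nu_{T+1}$.

This infimum equals $C_T(\nu_T,\nu_{T+1})$. Indeed, pushing a coupling $\Gamma$ forward by $(z,z')\mapsto(\kappa_T^{\nu_T}(\cdot|z),z')$ gives an admissible $\Gamma'$ and does not increase the relative entropy. Conversely, $\Gamma'$ yields the coupling $\nu_T(dz)\,\Gamma'(dz'|q=\kappa_T^{\nu_T}(\cdot|z))$, which has the same relative entropy. This completes the induction. The Dawson--G\"artner theorem and (\ref{sum}) give (ii).

\emph{Necessity.} Assume (iii) for flows. Fix a starting time and drop it from the notation. Let $\nu^N\to\nu$ be deterministic empirical measures of $N$ points. For $f\in C_b(\sE)$, viewed as a function of $z'$, Varadhan's lemma and (\ref{mgf}) give
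\begin{equation}\label{var}
\lim_NH(f,\nu^N)=\sup_\Gamma\big\{\ip f\Gamma-R(\Gamma|\nu\otimes\kappa^\nu)\big\}=H(f,\nu),
\end{equation}
where $\Gamma\in\P(\sE^2)$ has first marginal $\nu$. The first equality uses the fact that $\Gamma$ can be continued to later times with all further terms of (\ref{chain}) equal to zero. The second holds because the expression in braces equals $H(f,\nu)-R(\Gamma|\Lambda^f)$, where $\Lambda^f$ is formed with $\lambda=\nu$.

Put $m_N=\bar D(\nu^N)$ and $m=\bar D(\nu)$. Take $f=\log(1+\theta g)$ with $g\in C_b(\sE)$, $\|g\|\le1$ and $|\theta|<1$. Then
$$
H(f,\nu^N)=\sum_{n\ge1}\frac{(-1)^{n-1}\theta^n}n\int\ip gq^n\,m_N(dq),
$$
and likewise for $\nu$ and $m$. These power series have uniformly bounded coefficients, and by (\ref{var}) they converge pointwise on $(-1,1)$. Hence the coefficients converge:
$$
\int\ip gq^n\,m_N(dq)\to\int\ip gq^n\,m(dq)\qquad\text{for all }n\ge1 .
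$$
The case $n=1$ shows that the mean measures of $m_N$ converge, so $\{m_N\}$ is tight. Under any limit point, each variable $\ip gq$ has the same law as under $m$. By the Cram\'er--Wold theorem, finitely many such variables also have the same joint law. Since they generate the Borel $\sigma$-algebra of $\P(\sE)$, we conclude that $m_N\to m$.

Thus $\bar D(\nu^N)\to\bar D(\nu)$ along every convergent sequence of empirical measures of increasing sizes. Now let $\nu_n\to\nu$ be arbitrary. Each $\nu_n$ is a limit of empirical measures. By what we have just shown, there are empirical measures $\hat\nu_n$ of increasing sizes with
$$
\rho(\hat\nu_n,\nu_n)+\rho\big(\bar D(\hat\nu_n),\bar D(\nu_n)\big)<1/n .
$$
Then $\hat\nu_n\to\nu$, and hence $\bar D(\nu_n)\to\bar D(\nu)$. This proves (i).

If (iii) holds for paths, then (\ref{var}) holds for all $f\in C_b(\sE^2)$. The same argument shows that the law of $\delta_z\otimes\kappa^\nu(\cdot|z)$ under $z\sim\nu$ is continuous in $\nu$. The map $(z,q)\mapsto\delta_z\otimes q$ is a homeomorphism onto a closed subset of $\P(\sE^2)$. Therefore $D$ is continuous. \qed

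\subsection{Proof of Theorem~\ref{thm3}}

A kernel that does not depend on the measure is $s$-stable, because $\ip h{\Phi(\lambda)}=\ip{\hat h}\lambda$ for a test $\hat h$ obtained by integrating out the new coordinates. Apply Proposition~\ref{prop3} with a one-point input space and the constant kernel $\nu(0)$. This shows that the standard initial data satisfy the $s$-LDP, and hence the $w$-LDP, with rate function $R(\cdot|\nu(0))$. By Theorem~\ref{thm1}, it remains to verify stability.

(a) Let $g\in C_b(\sE)$. The function $x'\mapsto\int g(x',a')\,\pi_{t+1}(da'|x')$ is bounded, and it is continuous wherever $\pi_{t+1}$ is. By Assumption~\ref{as1} and the continuous mapping theorem, $(z,\nu)\mapsto\kappa_t^\nu(\cdot|z)$ is weakly continuous. The measure $D_t(\nu)$ is the image of $\nu\otimes\delta_\nu$ under the continuous map $(z,\nu')\mapsto(z,\kappa_t^{\nu'}(\cdot|z))$. Hence $D_t$ is continuous, and every $\kappa_t$ is $w$-stable by Theorem~\ref{thm2}.

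(b) Fix $t$, a label space, $\lambda\in\P(\sS)$ and $h\in B((\sS\times\sE)^k)$. We show that $\xi\mapsto\ip h{\Phi(\xi)}$ is $s$-continuous at $\lambda$.

A point $\mathbf y\in\sS^{k(m+1)}$ lists $k$ agents $y_j=(\ell_j,z_j)$, together with $m$ partners for each of them. Let $\mathbf x_j\in\sX^m$ be the states of the partners of the $j$th agent. For $\mathbf u=(u_1,\ldots,u_k)\in\sU^k$, put
$$
\Psi(\mathbf y,\mathbf u)=\int h\big((y_j,x_j',a_j')_{j\le k}\big)\prod_{j=1}^kQ(dx_j'|z_j,\mathbf x_j,u_j)\,\pi_{t+1}(da_j'|x_j').
$$
With $\mathbf u^\xi(\mathbf y)=(u(z_j,\xi_\sX))_{j\le k}$, we have
$$
\ip h{\Phi(\xi)}=\int\Psi\big(\mathbf y,\mathbf u^\xi(\mathbf y)\big)\,\xi^{\otimes k(m+1)}(d\mathbf y).
$$

The function $\Psi$ is Borel and bounded by $\|h\|$. It is continuous in $\mathbf u$, because products of setwise convergent sequences converge setwise. To see this, let $\alpha_n\to\alpha$ and $\alpha_n'\to\alpha'$ setwise, and let $\varphi$ be bounded and Borel. The functions $\int\varphi(\cdot,x')\,\alpha_n'(dx')$ converge boundedly and pointwise. By Egorov's theorem they converge uniformly off a set of small $\alpha$-measure, and this set also has small $\alpha_n$-measure for large $n$. Hence $\int\varphi\,d(\alpha_n\otimes\alpha_n')\to\int\varphi\,d(\alpha\otimes\alpha')$.

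Metrize $\sU$ by $|u-u'|_*^2=\sum_n2^{-n}(u^{(n)}-u'^{(n)})^2$, where $u^{(n)}$ is the $n$th coordinate of $u$. Put $\Psi^\lambda(\mathbf y)=\Psi(\mathbf y,\mathbf u^\lambda(\mathbf y))$ and
$$
\omega_r(\mathbf y)=\sup\Big\{|\Psi(\mathbf y,\mathbf u)-\Psi^\lambda(\mathbf y)|:\ \mathbf u\in\sU^k,\ \max_j|u_j-u(z_j,\lambda_\sX)|_*<r\Big\}.
$$
By continuity, the supremum can be taken over a fixed countable dense subset of $\sU^k$, so $\omega_r$ is Borel. Also, $\omega_r\downarrow0$ pointwise as $r\downarrow0$.

Next, define
$$
V(\xi)=\int|u(z,\xi_\sX)-u(z,\lambda_\sX)|_*^2\,\xi(dy)=\sum_{n\ge1}2^{-n}\ip{v_n}\xi,
$$
where $v_n$ is the test of order $2k_n+1$ given by
$$
v_n=\big(\beta_n(z,\mathbf x')-u^{(n)}(z,\lambda_\sX)\big)\big(\beta_n(z,\mathbf x'')-u^{(n)}(z,\lambda_\sX)\big).
$$
Since $\|v_n\|\le4$, the series converges uniformly. Thus $V$ is $s$-continuous, and $V(\lambda)=0$. Chebyshev's inequality gives
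$$
|\ip h{\Phi(\xi)}-\ip h{\Phi(\lambda)}|\le|\ip{\Psi^\lambda}\xi-\ip{\Psi^\lambda}\lambda|+\ip{\omega_r}\xi+\frac{2k\|h\|}{r^2}V(\xi).
$$
As $\xi\to\lambda$ in $s$, the right side tends to $\ip{\omega_r}\lambda$, and this tends to zero as $r\downarrow0$. Hence $\Phi$ is $s$-continuous and $\kappa_t$ is $s$-stable. \qed

\section{Conclusion}\label{conc}

We have shown that a discrete-time mean-field system with Borel kernels propagates large deviations for labelled agents, with the relative entropy rate, exactly when it propagates the corresponding law of large numbers. In the weak topology this is the continuity of the maps $D_t$, and for the flow of marginals the exact condition is the continuity of the maps $\bar D_t$. Under Assumption~\ref{as2}, no regularity of the equilibrium policy is needed. We have not characterized the LDP for a single fixed initial distribution, and our tests are bounded. Interactions through unbounded statistics, such as the mean in linear-quadratic games, call for topologies with moment conditions and are left for future work.

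\end{document}
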